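# A Square-Root Law for Learning Deep Hierarchical Mixture of Experts Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical mixture of experts routes its input through $D$ levels of soft gates to one of exponentially many experts, and the known risk bounds for it grow exponentially with $D$. We determine the true dependence on depth. For softmax gates with weights of norm at most $W$, learning to a fixed accuracy takes $\exp(\Theta(W\sqrt D))$ examples, whatever the branching factor. For fixed $W$ this is less than any power of the number of experts. The rate is nearly attained in running time too: at a fixed branching factor, a convex kernel procedure competes with the best hierarchy, under any distribution, in time $\exp(\tilde O(W\sqrt D))$. We also characterize the sample complexity for every gate class with Rademacher complexity $O(n^{-1/2})$. Its logarithm has the order of the capacity of $D$ adaptively chosen gates, up to additive logarithmic terms. For clipped linear gates this gives $\exp(\Theta((WD)^{2/3}))$.

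## 1 Introduction

The hierarchical mixture of experts (HMoE) of Jordan and Jacobs [11] is a decision tree whose splits are random. Each internal node holds a gate, which sends the input to one of $M$ children, and each of the $M^D$ leaves holds a simple expert. Every node has its own parameters, so it is natural to expect each new level to multiply the cost of learning.

We study this question in binary classification. A learner sees $N$ independent copies of a pair $(X,Y)\in\mathcal X\times\{-1,+1\}$ with an arbitrary distribution. It must return a soft classifier whose risk is within $\varepsilon$ of that of the best depth-$D$ hierarchy. Let $N_D(\varepsilon)$ be the least sample size for which this is possible.

Azran and Meir [4] bounded the Rademacher complexity of the HMoE through the norms of its weights. They called for tight bounds that do not depend on the number of parameters, for this model and for Bayesian networks. Their bound, which also allows unnormalized gates, gains a factor $M$ per level. Bounds based on the VC dimension [10], the number of active experts [25] or parameter counting [7] also grow with $M^D$ here. The matching lower bound in [7] assumes a gate that can route deterministically. Akretche et al. [1] replace the number of experts by the largest likelihood ratio of the routing, which for a softmax hierarchy is again exponential in $D$. On the computational side, flat mixtures can be learned under Gaussian inputs [16], and kernel methods learn one or two layers of sigmoids under any input distribution [20, 8]. Multiplying such kernel approximations along a path once more gives a cost exponential in $D$.

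We show that the exponential dependence is not the truth for soft gates. For fixed $\varepsilon$, inputs in a unit ball of high dimension, and weights of norm at most $W$ with $1\le W\le\sqrt D$, the rates as $D\to\infty$ are as follows.

| Gates | $\ln N_D(\varepsilon)$ | Source |
|---|---|---|
| hard thresholds (binary) | $\Theta(D)$ | classical |
| clipped linear (binary) | $\Theta((WD)^{2/3})$ | Corollary 1 |
| softmax (any $M$) | $\Theta(W\sqrt D)$ | Theorem 2 |

In the first row the dimension is held fixed, since norms do not restrict hard gates. Theorem 3 explains all three rows by one quantity, with an upper and a lower bound for each individual gate class. Theorem 5 shows that the softmax rate can be achieved in running time, up to logarithmic factors in the exponent.

Several ingredients have precedents. Effective numbers of leaves for hard trees appear in [9]. Reachable leaves are counted by a dual online dimension in [5], and a gate is viewed as a channel in [13]. When the roles of inputs and parameters are exchanged, a gating tree becomes a context tree for online prediction [15], where regrets of order $\sqrt D$ and $D^{2/3}$ are familiar [6, 24]. Our contribution is to show that such quantities determine the i.i.d. sample complexity of the HMoE, although all of its gates are fitted to the data, and that the softmax rate is computationally attainable.

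## 2 Preliminary results

The letter $c$ denotes universal positive constants whose value may change. All suprema are assumed measurable. For an $L_\phi$-Lipschitz loss $\phi$, write $E_\phi(f)=\mathbf E\phi(Yf(X))$, and let $\hat E_\phi(f)$ be the corresponding sample average.

The sample complexity is defined using the hinge loss $\phi(t)=\max(0,1-t)$. For $|f|\le1$ its risk is $1-\mathbf E Yf(X)$, which is twice the error probability of a random label with mean $f(X)$. Thus $N_D(\varepsilon)$ is the least $N\ge1$ for which some rule, returning any function $\hat f:\mathcal X\to[-1,1]$, satisfies
$$\mathbf E\,E_\phi(\hat f)\le\inf_{f\in\mathcal F_D}E_\phi(f)+\varepsilon$$
for all distributions. The class $\mathcal F_D$ is defined in Section 3. Up to an arbitrarily small slack, empirical risk minimization has expected excess risk at most $\mathbf E\sup_f(E_\phi(f)-\hat E_\phi(f))$.

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. For $\Gamma\ge1$, call a class $\mathcal G$ *$\Gamma$-regular* if its members are bounded by $\Gamma$ in absolute value and
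$$\mathbf E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{j=1}^n\sigma_jg(x_j)\le\frac{\Gamma}{\sqrt n}\qquad\text{for all }n\text{ and }x_1,\dots,x_n .$$
We use two known facts.

**Lemma 1** (contraction [17]). *Let $b,s_1,\dots,s_N$ be real functions of a parameter $\theta$, and let $\psi_1,\dots,\psi_N$ be $L$-Lipschitz. Then*
$$\mathbf E_\sigma\sup_\theta\Big\{b(\theta)+\sum_n\sigma_n\psi_n(s_n(\theta))\Big\}\le\mathbf E_\sigma\sup_\theta\Big\{b(\theta)+L\sum_n\sigma_ns_n(\theta)\Big\}.$$

**Lemma 2** ([2, 22]). *For $0<\gamma\le1$, the restriction of a $\Gamma$-regular class to $N$ points has a $\gamma$-net in the maximum norm, with log-cardinality at most $c(\Gamma/\gamma)^2\ln^2(2N\Gamma/\gamma)$.*

Indeed, [2] gives the bound $c(1+d)\ln^2(2N\Gamma/\gamma)$, where $d$ is the fat-shattering dimension at scale $\gamma/8$. Evaluating the Rademacher average on a shattered set gives $d\le(8\Gamma/\gamma)^2$.

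## 3 Hierarchical Mixture of Experts Classifiers

**Definition 1 (Experts).** *The experts form a $V$-regular class $\mathcal H$ of functions $\mathcal X\to[-1,1]$ which contains the constants $\pm1$.*

**Definition 2 (Gates).** *A gate is a map $a=(a_1,\dots,a_M)$ from $\mathcal X$ to the probability vectors of length $M\ge2$. When $\mathcal X$ is the unit ball of $\mathbb R^k$, a softmax gate of norm $W\ge1$ has the form*
$$a_j(x)=\frac{\pi_je^{w_j^\top x}}{\sum_i\pi_ie^{w_i^\top x}},\qquad\|w_j\|\le W,$$
*where $\pi$ is any probability vector. In particular, the biases are unrestricted.*

**Definition 3 (Hierarchies).** *A gating tree over a class $\mathcal A$ of gates is a complete $M$-ary tree with a member of $\mathcal A$ at each internal node. An input $x$ walks down the tree, choosing each child according to the current gate. Let $p_v(x)$ be the probability that it visits node $v$. The class $\mathcal F_D$ consists of the functions*
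$$f(x)=\sum_\ell p_\ell(x)h_\ell(x),\qquad h_\ell\in\mathcal H,$$
*where $\ell$ runs over the leaves of a gating tree of depth $D$.*

*Remark 1.* A logistic expert $\tanh(w^\top x+b)$ with $\|w\|\le W$ is one more softmax level followed by the constants $\pm1$. So the classifier of [11] is covered even if $\mathcal H$ contains only constants.

*Remark 2.* Consider a Bayesian network with $D$ hidden $M$-valued variables. Suppose each has a softmax conditional law of norm $W$ in $x$, whose weights and biases depend arbitrarily on its parents. Revealing the variables in topological order gives a gating tree of depth $D$. Our upper bounds therefore hold for these networks, whatever the graph.

The next section uses the following condition, which is removed in Section 5.

**Assumption 1.** *There is a $\Gamma$-regular class $\mathcal G$ such that every coordinate of every gate is a nonnegative multiple of $e^g$ for some $g\in\mathcal G$.*

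Softmax gates satisfy it with $\Gamma=2We^{2W}$, for every $M$. To see this, take $g(x)=w_j^\top x-\ln\sum_i\pi_ie^{w_i^\top x}$, so that $|g|\le2W$. The linear term has Rademacher complexity at most $W/\sqrt n$. For the second term, remove the logarithm by Lemma 1, then the convex combination, and then the exponential. This gives $We^{2W}/\sqrt n$.

## 4 Risk bounds for softmax gates

A tree has exponentially many gates, but a path has only $D$. We first control a single path, on a scale proportional to its weight in the sample. Let $\mathcal U$ be the class of functions
$$u=\frac1{1-\theta+\theta e^{-g}},\qquad\theta\in[0,1],\quad g=g_1+\dots+g_D,\quad g_t\in\mathcal G .$$
Given $x_1,\dots,x_N$, put $\|u\|^2=\sum_nu(x_n)^2$ and
$$\omega=\sup_{u\in\mathcal U,\,h\in\mathcal H}\frac1{\|u\|}\sum_n\sigma_nu(x_n)h(x_n).$$
The next two lemmas are proved in the appendix.

**Lemma 3.** *Under Assumption 1, $\mathbf E_\sigma\omega^2\le\Lambda_N^2$, where $\Lambda_N=cQ\ln^2(2NQ)$ and $Q=D\Gamma+V$.*

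To pass from paths to trees, we divide a budget $S>0$ among the leaves according to a probability vector $q$. The routing mass that exceeds the budget is measured by
$$r_{f,q}(x)=\sum_\ell\frac{p_\ell(x)^2}{p_\ell(x)+Sq_\ell}\in[0,1],$$
with $0/0=0$. Let $\hat r_{f,q}$ be its sample average.

**Lemma 4.** *Under Assumption 1, fix $S>0$ and let*
$$\Phi=\sup_{f\in\mathcal F_D,\;q}\big\{E_\phi(f)-\hat E_\phi(f)-4L_\phi\hat r_{f,q}\big\}.$$
*Then $\mathbf E\Phi\le5L_\phi S\Lambda_N^2/N$. With probability at least $1-\delta$, we also have $\Phi\le\mathbf E\Phi+6L_\phi\sqrt{\ln(1/\delta)/(2N)}$.*

It remains to find a sufficient budget. We use the Gaussian shift argument of Kakade and Ng [12], applied to the input in place of the parameter.

**Lemma 5.** *For every softmax gating tree of depth $D$ and norm $W$, there is a probability vector $q$ with $p_\ell(x)\le e^{W\sqrt D}q_\ell$ for all leaves $\ell$ and all $\|x\|\le1$.*

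*Proof.* Let $B=W\sqrt D$ and $s=1/B$, and let $Z$ be standard Gaussian in $\mathbb R^k$. The gates are defined on all of $\mathbb R^k$, so we may put $q_\ell=\mathbf Ep_\ell(\sqrt sZ)$. Ignore the leaves with $p_\ell\equiv0$.

The Hessian of $\ln a_j$ is minus the covariance matrix of $w_J$ for $J\sim a(x)$, so its trace is at least $-W^2$. Hence the Laplacian of $\ln p_\ell$ is at least $-B^2$ everywhere, and
$$\ln p_\ell(x)-\frac{sB^2}2\le\mathbf E\ln p_\ell(x+\sqrt sZ)\le\ln q_\ell+\frac{\|x\|^2}{2s}.$$
The first inequality follows by integrating the heat equation. The second is the Donsker–Varadhan inequality for $\mathcal N(x,sI)$ and $\mathcal N(0,sI)$. $\square$

Lemma 5 gives $r_{f,q}\le e^B/S$. Taking $S=\sqrt{e^BN}/\Lambda_N$ in Lemma 4 yields our risk bound.

**Theorem 1.** *For softmax gates of norm $W$, with any $M$ and $k$, with probability at least $1-\delta$ every $f\in\mathcal F_D$ satisfies*
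$$E_\phi(f)\le\hat E_\phi(f)+9L_\phi\Lambda_N\sqrt{\frac{e^{W\sqrt D}}N}+6L_\phi\sqrt{\frac{\ln(1/\delta)}{2N}} .$$
*The middle term also bounds $\mathbf E\sup_f(E_\phi(f)-\hat E_\phi(f))$.*

We turn to lower bounds. They rest on the observation that learning is hard whenever the leaf identifies the input.

**Lemma 6.** *Suppose there are points $x_1,\dots,x_n$, a gating tree of depth $D$, and a map $J$ from leaves to $\{1,\dots,n\}$, such that $\frac1n\sum_j\mathbf P\{J(\ell)=j\mid x_j\}\ge\rho$. Then $N_D(\varepsilon)\ge(\rho-\varepsilon)n$.*

*Proof.* Draw independent uniform signs $y_1,\dots,y_n$, and let $(X,Y)$ be uniform on the pairs $(x_j,y_j)$. Averaged over the signs, the hierarchy with experts $h_\ell=y_{J(\ell)}$ has $\mathbf EYf(X)\ge\rho$. A learner sees at most $N$ of the pairs, and the other signs are independent of its output. Its average correlation is therefore at most $N/n$. $\square$

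The affinity of two probability vectors $a,a'$ is $\sum_j\sqrt{a_ja'_j}$.

**Lemma 7.** *Let $1\le m\le D$ and $d=\lfloor D/m\rfloor$. Suppose there are points $x_b$, $b\in\{0,1\}^m$, and gates $a^1,\dots,a^m$, such that $a^i(x_b)$ depends only on $b_i$. Suppose the two values of each $a^i$ have affinity at most $(4/5)^{1/d}$. Then $N_D(\varepsilon)\ge e^{m/18}/8$ for $\varepsilon\le1/4$.*

*Proof.* The Gilbert–Varshamov bound gives at least $e^{m/8}$ words at pairwise distance at least $m/4$. Keep $n=\lceil e^{m/18}/4\rceil$ of them. Use each gate throughout $d$ levels of the tree, and fill any remaining levels arbitrarily. The leaf distributions of two retained words then have affinity at most $(4/5)^{m/4}\le e^{-m/18}$. For each word, the maximum likelihood decoder errs with probability at most $(n-1)e^{-m/18}\le1/4$. Apply Lemma 6 with $\rho=3/4$. $\square$

**Theorem 2.** *Consider softmax gates of norm $W$, with $1\le W\le\sqrt D$, $M\ge2$ and $k\ge W\sqrt D$. For $0<\varepsilon\le1/4$,*
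$$\frac{W\sqrt D}{18}-3\;\le\;\ln N_D(\varepsilon)\;\le\;W\sqrt D+4W+c\ln\frac{2DV}\varepsilon .$$
*The upper bound holds for every $k$.*

*Proof.* By Theorem 1, it suffices to have $ce^B(Q/\varepsilon)^2\ln^4(e^BQ/\varepsilon)$ examples, where $B=W\sqrt D$ and $Q=2DWe^{2W}+V$. This is the upper bound.

For the lower bound take $m=\lfloor W\sqrt D\rfloor$ and $x_b=m^{-1/2}\sum_i(2b_i-1)e_i$. Let $a^i$ have two active children, with equal biases and weights $\pm We_i$. Its two values have affinity $1/\cosh(W/\sqrt m)$. Since $d\ge D/(2m)$,
$$\cosh^d(W/\sqrt m)\ge1+\frac{dW^2}{2m}\ge1+\frac{DW^2}{4m^2}\ge\frac54 ,$$
and Lemma 7 applies. $\square$

*Remark 3.* The hierarchies in Lemma 7 realize every labelling of their $n$ points with margin $1/2$. So $\exp(\Omega(W\sqrt D))$ examples are also needed for a small $0$–$1$ error on data that a hierarchy separates with this margin.

## 5 Arbitrary gates

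We now identify the quantity that replaces $W\sqrt D$ for other gates. The gates may vanish or be discontinuous. We require only that a single gate be learnable at the usual rate.

**Assumption 2.** *The class $\{a_j:a\in\mathcal A,\ j\le M\}$ is $\Gamma$-regular.*

This covers hard gates of finite VC dimension. It also covers the binary gates $(a,1-a)$ formed from $[0,1]$-valued half-space or local gating functions of [4] on a bounded domain.

**Definition 4 (Capacity).** *Let $C_D$ be the supremum of the mutual information $I(X;\ell)$ between the input and the leaf it reaches, over gating trees of depth at most $D$ and finitely supported laws $\mu$ of $X$.*

Clearly $C_D\le D\ln M$. Adding levels cannot reduce the information, so trees of depth exactly $D$ give the same supremum. For a given tree and $\mu$, put $q_v=\mathbf E_\mu p_v(X)$. The *information density* is $\imath=\ln(p_\ell(X)/q_\ell)$, and $I(X;\ell)=\mathbf E\imath$.

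For a general channel, a large mutual information may be due to a rare event, which says little about learning to a fixed accuracy. Here it cannot be so at capacity, because the subtree entered on the rare event is itself an admissible tree. The next lemma makes this precise by a stopping argument of John–Nirenberg type.

**Lemma 8.** *Fix a tree of depth at most $D$, a law $\mu$, and $u\ge0$. Let $A$ be the set of pairs $(x,\ell)$ such that $p_v(x)>e^uq_v$ for some node $v$ on the path to $\ell$, including $\ell$ itself.*

*(i) If $X'\sim\mu$ is independent of $\ell$, then $\mathbf P\{(X',\ell)\in A\}\le e^{-u}$.*

*(ii) Outside $A$ we have $\imath\le u$. On $A$ we have $\imath\le u+\ln\xi+\imath'$, where $\xi\ge0$ and $\mathbf E\xi\le DM$. Conditionally on $A$, the law of $\imath'$ is a mixture of laws of information densities of trees of depth at most $D$.*

*Proof.* Stop the walk at the first node where $p_v(X)>e^uq_v$. This node is never the root. The walk stops at $v$ exactly when it visits $v$ and $X$ lies in a set $\mathcal X_v$ determined by $v$. Let $s_v$ be the probability of this event. Then $s_v\ge e^uq_v\mu(\mathcal X_v)$ and $\sum_vs_v\le1$. The probability in (i) equals $\sum_vq_v\mu(\mathcal X_v)$, which proves (i).

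Suppose the walk stops at $v$, whose parent is $v^-$. Let $\mu_v$ be the conditional law of $X$ given this event. The rest of the walk takes place in the subtree at $v$, with input law $\mu_v$. Let $p'_\ell$, $q'_\ell$ and $\imath'$ refer to this subtree and law. We have
$$p_\ell(X)\le p_{v^-}(X)p'_\ell(X)\le e^uq_{v^-}p'_\ell(X),\qquad q_\ell\ge s_vq'_\ell .$$
So (ii) holds with $\xi=q_{v^-}/s_v$, and $\xi=0$ outside $A$. Finally $\mathbf E\xi\le\sum_vq_{v^-}\le DM$, as each level contributes $M$. $\square$

**Theorem 3.** *For every gate class satisfying Assumption 2, every $D\ge1$ and $0<\varepsilon<1/4$,*
$$(1-4\varepsilon)C_D-\ln\frac{3DM}{\varepsilon^2}\;\le\;\ln N_D(\varepsilon)\;\le\;c\ln\frac1\varepsilon\cdot\Big(C_D+\ln\frac{DM\Gamma V}\varepsilon\Big).$$

*Proof of the lower bound.* Put $u=(1-4\varepsilon)C_D-1-\ln(1+DM)$. It is enough to show $N_D(\varepsilon)\ge2\varepsilon^2e^u$, and we may assume $u\ge0$. Choose a tree of depth $D$ and a law $\mu$ with $\mathbf E\imath\ge C_D-1$. By Lemma 8(ii) and Jensen's inequality,
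$$C_D-1\le u+\ln(1+DM)+\mathbf P(A)\,C_D .$$
Hence $\mathbf P(A)\ge4\varepsilon$.

We now use Shannon's threshold decoding [21]. Draw $n=\lceil\varepsilon e^u\rceil$ independent points from $\mu$. Let $J(\ell)$ be the least $j$ with $(x_j,\ell)\in A$, or $1$ if there is none. By Lemma 8(i), the average probability of correct identification is at least $\mathbf P(A)-(n-1)e^{-u}\ge3\varepsilon$. Some choice of points attains this value, and Lemma 6 gives $N_D(\varepsilon)\ge2\varepsilon n$.

*Proof of the upper bound.* Put $\eta=\varepsilon/20$, and replace each gate coordinate $a_j$ by $(1-\eta/D)a_j+\eta/(DM)$. The old and new walks can be coupled to agree with probability at least $1-\eta$, so each classifier changes by at most $2\eta$. By Lemma 1, the new gates satisfy Assumption 1 with constant $DM\Gamma/\eta$.

Their capacity is at most $C_D$. To see this, decide in advance at which levels the gate is ignored and which child is taken there. These choices are independent of $X$, and conditionally on them the walk is that of a tree over $\mathcal A$.

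Let $\rho(z)$ be the supremum of $\mathbf P\{\imath>z\}$ over all laws $\mu$ and all trees of depth at most $D$ with the new gates. Apply Lemma 8 with $u=2C_D+2$. Part (i) and the data processing inequality give $C_D\ge u\mathbf P(A)-\ln2$, so $\mathbf P(A)\le1/2$. Part (ii) and Markov's inequality then give
$$\rho\big(z+u+\ln(DM/\eta)\big)\le\eta+\tfrac12\rho(z)\qquad(z\ge0).$$
Iterating, $\rho(z_0)\le3\eta$ for $z_0=\lceil\log_2(1/\eta)\rceil\,(u+\ln(DM/\eta))$.

Take $S=e^{z_0}/\eta$ in Lemma 4. For each $f$, let $\mu$ be the empirical law of the inputs and $q$ the resulting law of the leaf. Then
$$\hat r_{f,q}=\mathbf E\frac{e^\imath}{e^\imath+S}\le3\eta+\frac{e^{z_0}}S=4\eta .$$
So empirical risk minimization with the new gates has expected excess risk at most $18\eta+5S\Lambda_N^2/N$ relative to $\mathcal F_D$. This is at most $19\eta$ for some $N$ with $\ln N\le2z_0+c\ln(DM\Gamma V/\varepsilon)$. $\square$

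As an application, consider binary half-space gates $a_1(x)=\psi(w^\top x+b)$ on the unit ball. Here $\|w\|\le W$, $|b|\le W$, and $\psi:\mathbb R\to[0,1]$ is a fixed nondecreasing $1$-Lipschitz function. Assumption 2 holds with $\Gamma=cW$. The following is proved in the appendix.

**Corollary 1.** *Let $1\le W\le\sqrt D$ and $0<\varepsilon<1/4$. For every such $\psi$ we have $C_D\le4(WD)^{2/3}$, and hence*
$$\ln N_D(\varepsilon)\le c\ln(1/\varepsilon)\big((WD)^{2/3}+\ln(V/\varepsilon)\big).$$
*For $\psi(t)=\min(1,\max(0,t))$ and $k\ge(WD)^{2/3}$, we have $\ln N_D(\varepsilon)\ge(WD)^{2/3}/18-3$.*

Logistic and clipped linear gates have Lipschitz constants and Rademacher complexities of the same order. Yet the sample complexities of their hierarchies are not polynomially related. So no bound that sees the gates only through these two quantities, as in [4], can be tight for both.

## 6 Algorithm

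Empirical risk minimization over $\mathcal F_D$ is a nonconvex problem with exponentially many variables. For softmax gates it can be avoided. In this section $\mathcal X$ is the unit ball and the experts are constants in $[-1,1]$. By Remark 1, this includes logistic experts.

For $s>0$, let $\|\cdot\|_s$ be the norm of the reproducing kernel Hilbert space of
$$K_s(x,x')=\exp\big((x^\top x'-1)/s\big)\le1 .$$
On the unit sphere this is the Gaussian kernel. A feature map into $L^2(\mathcal N(0,I))$ is
$$\varphi_x(z)=\exp\Big(\frac{x^\top z}{\sqrt s}-\frac{\|x\|^2+1}{2s}\Big).$$
Since $\mathbf EF(x+\sqrt sZ)=e^{1/(2s)}\mathbf E[F(\sqrt sZ)\varphi_x(Z)]$, we obtain
$$\big\|\mathbf EF(\cdot+\sqrt sZ)\big\|_s\le e^{1/(2s)}\qquad\text{whenever }|F|\le1. \tag{1}$$

Thus we can afford to smooth with variance about $1/(W\sqrt D)$. But a hierarchy is only stable under smoothing with the much smaller variance $1/(W^2D)$. We bridge this gap by analytic continuation in the variance. Duality and the three lines theorem were combined in a similar way for population recovery in [18].

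We begin with Gaussian gates. A *Gaussian hierarchy of norm $\beta$* is a function
$$g(x)=\int_{\mathbb R^D}h(y)\,\gamma\big(y-U(y)x;\,I\big)\,dy .$$
Here $\gamma(\cdot\,;\Sigma)$ is the centered Gaussian density with covariance $\Sigma$, and $|h|\le1$. The $D\times k$ matrix $U(y)$ has Frobenius norm at most $\beta$, and its row $t$ depends only on $y_1,\dots,y_{t-1}$.

Integrating out $y_D,y_{D-1},\dots$ in turn shows that $\gamma(y-U(y)x;I)$ is a probability density in $y$, for every $x\in\mathbb R^k$. So $|g|\le1$. Now replace $x$ by $x+\sqrt tZ$ and average. Writing $U=U(y)$, we get for all $t\ge0$
$$\int\gamma(y-Ux;\,I+tUU^\top)\,dy=1, \tag{2}$$
$$\int h(y)\,\gamma(y-Ux;\,I+tUU^\top)\,dy=\mathbf Eg(x+\sqrt tZ). \tag{3}$$

**Lemma 9.** *Let $0<\alpha\le1/2$ and $t_0=\alpha^2/\beta^2$, and let $\Omega$ be the closed sector $|\arg\tau|\le(1-\alpha)\pi/2$. The function*
$$G(\tau,x)=\mathbf Eg(x+\sqrt{\tau-t_0}\,Z),\qquad\tau\ge t_0,$$
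*extends continuously in $\tau$ to $\Omega$ and analytically to its interior, with*
$$|G(\tau,x)|\le\exp\Big(\frac14+\frac{\operatorname{Re}\tau}{2t_0}\Big).$$

*Proof.* Define $G$ by the left side of (3) with $t=\tau-t_0$. Fix $y$. Let $\mu_i$ be the eigenvalues of $UU^\top$, so that $\sum_i\mu_i\le\beta^2$, and let $z_i$ be the coordinates of $y-Ux$ in an orthonormal eigenbasis. With $\zeta_i=1-t_0\mu_i+\tau\mu_i$, the density becomes
$$\prod_i(2\pi\zeta_i)^{-1/2}\exp\big(-z_i^2/(2\zeta_i)\big).$$

On $\Omega$ we have $\operatorname{Re}\tau\ge\alpha|\tau|$. As $t_0\mu_i\le1/4$,
$$|\zeta_i|\ge\operatorname{Re}\zeta_i\ge1-t_0\mu_i\ge e^{-2t_0\mu_i}.$$
The function $|\zeta|^2/\operatorname{Re}\zeta$ is convex and positively homogeneous on the right half-plane, hence subadditive. So for any $t'\ge|\tau|/\alpha$,
$$\frac1{\operatorname{Re}(1/\zeta_i)}=\frac{|\zeta_i|^2}{\operatorname{Re}\zeta_i}\le1+t'\mu_i .$$
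The modulus of the density is therefore at most $\gamma(y-Ux;I+t'UU^\top)$ times
$$\prod_i\Big(\frac{1+t'\mu_i}{|\zeta_i|}\Big)^{1/2}\le\exp\Big(\frac{t'\beta^2}2+t_0\beta^2\Big).$$

By (2), this majorant is integrable, and one $t'$ serves for any bounded set of $\tau$. Continuity and analyticity follow. For the stated bound, take $t'=|\tau|/\alpha\le\operatorname{Re}\tau/\alpha^2$ and integrate using (2). $\square$

For a signed measure $\nu$ on $\mathcal X$, let $\|\nu\|_*=\sup\{\int F\,d\nu:\|F\|_s\le1\}$.

**Lemma 10.** *Let $g$ be a Gaussian hierarchy of norm $\beta$, and let $0<\alpha\le1/2$ and $0<\varepsilon<1$. Put*
$$P=2\big(1+s\beta^2/\alpha^2\big)^{1/(1-\alpha)},\qquad R_0=e^{1/(2s)}(3/\varepsilon)^P .$$
*Then $\int g\,d\nu\le\varepsilon+R_0\|\nu\|_*$ for every $\nu$ of total variation norm at most $1$.*

*Proof.* By Lemma 9, the function
$$\Psi(\tau)=e^{-1/4-\tau/(2t_0)}\int G(\tau,x)\,d\nu(x)$$
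has modulus at most $1$ on $\Omega$. Put $T=s+t_0$ and $\eta=e^{1/(2s)}\|\nu\|_*$. For real $\tau\ge T$, the function $G(\tau,\cdot)$ has the form (1), so $|\Psi(\tau)|\le\eta$.

The map $\tau(z)=T(\sin(\pi z/2))^{1-\alpha}$ sends the strip $0\le\operatorname{Re}z\le1$ into $\Omega$, and the line $\operatorname{Re}z=1$ into $[T,\infty)$. It takes the value $t_0$ at a point $z_0\in(0,1)$ with
$$z_0\ge\frac2\pi(t_0/T)^{1/(1-\alpha)}\ge\frac1P .$$
Hadamard's three lines theorem gives $|\Psi(t_0)|\le\eta^{z_0}$. Since $G(t_0,\cdot)=g$, we get $|\int g\,d\nu|\le3\eta^{z_0}$.

If $\eta\le(\varepsilon/3)^P$, this is at most $\varepsilon$. Otherwise $R_0\|\nu\|_*>1\ge\int g\,d\nu$. $\square$

We return to softmax gates. For $0<\varepsilon<1$, set
$$B=\begin{cases}W\sqrt D,&M=2,\\[2pt] W\sqrt{D\lceil2M\ln(D/\varepsilon)\rceil},&M>2,\end{cases}\qquad\frac1s=B(2+\ln B)\ln\frac3\varepsilon . \tag{4}$$

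**Theorem 4.** *There is a universal constant $c_0$ such that, with $R=e^{c_0/s}$, every softmax hierarchy $f\in\mathcal F_D$ satisfies*
$$\inf_{\|F\|_s\le R}\ \sup_{\|x\|\le1}|f(x)-F(x)|\le4\varepsilon .$$

*Proof.* Suppose first that $M=2$. A gate chooses its first child when $w^\top x+b+\xi>0$, where $\|w\|\le2W$, $b\in[-\infty,\infty]$, and $\xi$ is standard logistic. By [3, 23], $\xi$ has the law of $\varsigma Z$, where $Z$ is standard normal and $\varsigma/2$ is independent with the Kolmogorov law
$$\mathbf P\{\varsigma/2\le z\}=\frac{\sqrt{2\pi}}z\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8z^2)} .$$
In particular, $\mathbf E\exp(\varsigma^{-2}/c_1)\le2$ for a universal $c_1\ge1$.

Draw independent scales $\varsigma_1,\dots,\varsigma_D$, one per level. Given these, level $t$ observes $y_t=w^\top x/\varsigma_t+Z_t$ and compares it with a threshold. Both $w$ and the threshold are determined by $y_1,\dots,y_{t-1}$. So $f$ is an average of Gaussian hierarchies of squared norm $4W^2\sum_t\varsigma_t^{-2}$. By the inequalities of Jensen and Markov, this exceeds $\beta^2=4c_1B^2\ln(3/\varepsilon)$ with probability at most $\varepsilon$.

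Apply Lemma 10 with this $\beta$ and with $\alpha=1/\lambda$, where $\lambda=2+\ln B$. Then
$$P=2(1+4c_1B\lambda)^{1+1/(\lambda-1)}\le cB\lambda ,$$
so $R_0\le R$ for a suitable $c_0$. Averaging over the scales gives $\int f\,d\nu-R\|\nu\|_*\le2\varepsilon$. By the Hahn–Banach theorem, the supremum of the left side over $\nu$ of total variation norm at most $1$ is the uniform distance from $f$ to the ball $\{\|F\|_s\le R\}$. That distance is thus at most $2\varepsilon$.

For $M>2$, we simulate each gate by Barker's Markov chain. Start at an index $j$ with $\pi_j>0$. Propose a uniform index $j'$, and move to it with probability $a_{j'}(x)/(a_j(x)+a_{j'}(x))$. This step is a binary softmax gate of norm $W$.

The chain has stationary law $a(x)$. From every state, it is at a given most likely index after one step with probability at least $1/(2M)$. So after $\lceil2M\ln(D/\varepsilon)\rceil$ steps its law is within $\varepsilon/D$ of $a(x)$ in total variation distance. Drawing all proposals in advance, we see that $f$ is within $2\varepsilon$ of a convex combination of binary hierarchies of depth $D\lceil2M\ln(D/\varepsilon)\rceil$. The binary case now applies. $\square$

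> **Algorithm 1: Kernel learning of softmax hierarchies.**
>
> *Input:* $W,D,M,\varepsilon$ and a convex $L_\phi$-Lipschitz loss $\phi$.
>
> 1. Compute $s$ from (4). Set $R=e^{c_0/s}$, $N=\lceil R^2/\varepsilon^2\rceil$ and $F_1=0$.
> 2. For $n=1,\dots,N$, draw an example $(x_n,y_n)$. With $\phi'$ a subgradient, form
> $$F_n-\frac{R}{L_\phi\sqrt N}\,y_n\phi'(y_nF_n(x_n))\,K_s(x_n,\cdot).$$
> Scale this function down to norm $R$ if its norm is larger, and call the result $F_{n+1}$.
>
> *Output:* $\hat f=N^{-1}\sum_{n=1}^NF_n$.

This is projected stochastic subgradient descent on a ball of radius $R$, with subgradients of norm at most $L_\phi$. Its expected excess risk over that ball is at most $L_\phi R/\sqrt N$ [19, Chapter 14]. Together with Theorem 4, this proves our last result.

**Theorem 5.** *For every distribution of $(X,Y)$ with $\|X\|\le1$, the output of Algorithm 1 satisfies*
$$\mathbf E\,E_\phi(\hat f)\le\inf_{f\in\mathcal F_D}E_\phi(f)+5L_\phi\varepsilon .$$
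*The algorithm uses $N\le(3/\varepsilon)^{cB\ln(2B)}$ examples. It performs $O(kN^2)$ arithmetic operations and evaluations of $\exp$ and $\phi'$.*

For the hinge loss, clipping $\hat f$ to $[-1,1]$ does not increase the risk, so this guarantee can be compared with Theorem 2. Take binary trees, a fixed accuracy and $W\le\sqrt D$. The running time is then $k\exp(O(W\sqrt D\ln(2D)))$, while for $k\ge W\sqrt D$ every learner needs $\exp(\Omega(W\sqrt D))$ examples.

## 7 Discussion

The cost of learning a softmax hierarchy is governed by $W\sqrt D$, the Euclidean norm of the gate weights along one path. With $W$, $M$ and the accuracy fixed, both the sample size and the running time grow more slowly than any power of the number of experts. The same holds for the Bayesian networks of Remark 2. For them the order of the exponent cannot be improved either, even with no edges between hidden variables, since the tree in Theorem 2 uses one gate throughout each level.

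These results improve on counting experts when $D$ is large compared with $W^2$. For $W\ge\sqrt D$ and $k\ge D$, Theorem 2 shows that a cost exponential in $D$ is unavoidable.

Several questions remain open. We have not found the exact constant in Theorem 2, or removed the logarithmic factors from the exponent in Theorem 5. Algorithm 1 returns a kernel expansion rather than a hierarchy, and its dependence on $\varepsilon$ is much worse than that of Theorem 1. Finally, we do not know whether the rate in Corollary 1 can be achieved in running time.

## A Proofs of the remaining results

**Proof of Lemma 3.** Identify functions with their vectors of values on the sample. Then $\omega=\sup_{z\in\mathcal Z}\sigma^\top z$, where $\mathcal Z=\{uh/\|u\|\}$ lies in the Euclidean unit ball. Also $\omega\ge0$, since $\pm1\in\mathcal H$.

For $\psi\in\mathbb R^N$, let $e(\psi)=e^\psi/\|e^\psi\|$. Its derivative in a direction $\chi$ has coordinates $e_n(\chi_n-\sum_je_j^2\chi_j)$. The norm of this vector is the standard deviation of $\chi$ under the weights $e_n^2$, which is at most $\|\chi\|_\infty$.

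Moreover, $\ln u=-\ln(1-\theta+\theta e^{-g})$ is $1$-Lipschitz in $g$. It is $e^Q$-Lipschitz in $\theta$, because $|g|\le Q$. Hence two members of $\mathcal Z$ satisfy
$$\|z-z'\|\le\|g-g'\|_\infty+e^Q|\theta-\theta'|+\|h-h'\|_\infty .$$

The sums $g$ form a $D\Gamma$-regular class. By Lemma 2 and a grid for $\theta$, the Euclidean metric entropy of $\mathcal Z$ at a scale $\gamma\le1$ is at most $H(\gamma)=c(Q/\gamma)^2\ln^2(2NQ/\gamma)$. Dudley's bound, truncated at $N^{-1/2}$ (see [22]), gives
$$\mathbf E_\sigma\omega\le c+c\int_{N^{-1/2}}^1\sqrt{H(\gamma)}\,d\gamma\le cQ\ln^2(2NQ).$$
Finally, $\omega$ is a supremum of linear forms with coefficient vectors of norm at most $1$. The Efron–Stein inequality therefore gives $\operatorname{Var}\omega\le4$. $\square$

**Proof of Lemma 4.** Write $L=L_\phi$, $r=r_{f,q}$ and $\lambda_\ell=Sq_\ell$. Put
$$\tilde p_\ell=\frac{\lambda_\ell p_\ell}{p_\ell+\lambda_\ell},\qquad\tilde f=\sum_\ell\tilde p_\ell h_\ell .$$
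Leaves with $\tilde p_\ell\equiv0$ are omitted from the sums below. For the others, $p_\ell=\kappa e^g$ with $\kappa>0$ and $g$ a sum of $D$ members of $\mathcal G$. So $\tilde p_\ell$ is a positive multiple of a member of $\mathcal U$, with $\theta=\lambda_\ell/(\kappa+\lambda_\ell)$. Directly from the definitions,
$$r=1-\sum_\ell\tilde p_\ell,\qquad|f-\tilde f|\le r,\qquad r\ge\sum_\ell\tilde p_\ell^{\,2}/\lambda_\ell . \tag{5}$$

Let $\mathsf P$ and $\mathsf P_N$ denote population and sample averages, and put $\psi(x,y)=\phi(y\tilde f(x))+2Lr(x)$. The second relation in (5) gives
$$E_\phi(f)-\hat E_\phi(f)-4L\,\mathsf P_Nr\le(\mathsf P-\mathsf P_N)\psi-L(\mathsf P+\mathsf P_N)r .$$

We symmetrize with an offset, as in [14]. Replace $\mathsf P$ by the average over an independent second sample. The last term is unchanged when corresponding points of the two samples are exchanged. Therefore
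$$\mathbf E\Phi\le\frac2N\,\mathbf E\sup_{f,q}\sum_n\big\{\sigma_n\psi(x_n,y_n)-Lr(x_n)\big\}.$$
Split the offset into two halves, and remove $\phi$ by Lemma 1. Using $\mathbf E\sum_n\sigma_n=0$, we obtain
$$\mathbf E\Phi\le\frac{2L}N\,\mathbf E\Big[\sup_{f,q}\sum_n\Big\{\sigma_n\tilde f(x_n)-\frac{r(x_n)}2\Big\}+\sup_{f,q}\sum_n\Big\{2\sigma_n(r(x_n)-1)-\frac{r(x_n)}2\Big\}\Big].$$

By (5) and the definition of $\omega$, the first sum is at most
$$\sum_\ell\Big(\omega\|\tilde p_\ell\|-\frac{\|\tilde p_\ell\|^2}{2\lambda_\ell}\Big)\le\sum_\ell\frac{\lambda_\ell\omega^2}2\le\frac{S\omega^2}2 .$$
Since $r-1=\sum_\ell\tilde p_\ell\cdot(-1)$, the same calculation with $2\omega$ in place of $\omega$ bounds the second sum by $2S\omega^2$. Lemma 3 now gives $\mathbf E\Phi\le5LS\Lambda_N^2/N$.

Because $|f|\le1$ and $0\le r\le1$, changing one example changes $\Phi$ by at most $6L/N$. McDiarmid's inequality gives the last claim. $\square$

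**Proof of Corollary 1.** We first note that
$$t\ln t-t+1\le2|t-1|^{4/3}\qquad(t\ge0). \tag{6}$$
For $t\le2$, the left side is at most $(t-1)^2$. For $t\ge2$, compare derivatives, using $\ln t\le(3/e)t^{1/3}\le\frac83(t-1)^{1/3}$.

Fix a tree of depth $D$ and a law $\mu$. Let $v_t$ be the node visited at depth $t$, and let $z_t=\mathbf E[X\mid v_t]$. This is a martingale in the unit ball. So the quantities $\Delta_t=\mathbf E[\|z_t-z_{t-1}\|^2\mid v_{t-1}]$ satisfy $\sum_t\mathbf E\Delta_t\le1$.

Condition on $v_{t-1}$. Let $a=\psi(w^\top X+b)$ be the gate value at that node, $\bar a$ its mean, and $\kappa=\bar a(1-\bar a)$. If $\kappa=0$, the step carries no information. Otherwise Bayes' rule gives $\Delta_t=\|\operatorname{Cov}(X,a)\|^2/\kappa$. As $\psi$ is nondecreasing and $1$-Lipschitz,
$$W\|\operatorname{Cov}(X,a)\|\ge\operatorname{Cov}(w^\top X,a)\ge\operatorname{Var}a .$$

The information carried by the step is the mean relative entropy of $(a,1-a)$ with respect to $(\bar a,1-\bar a)$. By (6), it is at most
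$$4\kappa^{-1/3}\,\mathbf E|a-\bar a|^{4/3}\le4\big((\operatorname{Var}a)^2/\kappa\big)^{1/3}\le4(W^2\Delta_t)^{1/3}.$$
The chain rule and Hölder's inequality give $C_D\le4(WD)^{2/3}$. The upper bound on $N_D(\varepsilon)$ follows from Theorem 3.

For the lower bound, take $m=\lfloor(WD)^{2/3}\rfloor\le D$, $x_b=m^{-1/2}\sum_ib_ie_i$ and $a^i_1(x)=\psi(We_i^\top x)$. The two values of $a^i$ have affinity $(1-\min(1,W/\sqrt m))^{1/2}\le e^{-W/(2\sqrt m)}$. Its $d$-th power is at most $\exp(-WD/(4m^{3/2}))\le e^{-1/4}<4/5$, so Lemma 7 applies. $\square$
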